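# PASOLE: Path Algorithm for Structured Output LEarning with Nearly Optimal Oracle Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many calls of the classification oracle are needed to train a Structured Output SVM (SO-SVM) for all regularization constants λ ≥ λ₀ at once. One constant costs O(1/ε) calls, and solving on a sufficiently fine grid costs O(ε^{-3/2}). We prove that in high dimension no algorithm beats the grid, however it reuses earlier work. In every fixed dimension n ≥ 2 the grid is suboptimal, and the correct exponent is 5/4. It is attained by a new on-line solver, PASOLE, which shares pairs of labels among many values of λ. Our upper and lower bounds match in the dimension, the precision, λ₀ and the scale of the data, up to at most the square root of a logarithm. We also show that, in fixed dimension, selecting λ with validation precision δ takes δ^{-5/2} calls up to logarithmic factors.

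## 1 Introduction

An SO-SVM solver sees the training data through a classification oracle, which performs loss-augmented inference on one example. Inference is expensive, so solvers are compared by their numbers of oracle calls. Batch methods, like the Cutting Plane Algorithm (CPA) [14], call the oracle on all examples in each iteration. On-line methods make an update after each call. They include the stochastic subgradient method (SGD) [16], the Block-Coordinate Frank-Wolfe algorithm (BCFW) [15] and Franc's FASOLE [6]. For a given λ, SGD reaches precision ε with O(1/(λε)) calls, whatever the number of examples.

In practice λ is not given. The experiments in [6], for instance, run each solver for several values, add up the costs, and single out the value with the lowest test risk. The relevant quantity is therefore the cost of the *regularization path*, the family of solutions for all λ. For two-class SVMs the path has been reported to cost about as much as one solution [12]. The available guarantee is much weaker. A grid of O(ε^{-1/2}) values suffices [9], which gives O(ε^{-3/2}) calls. The grid cannot be made smaller, but a call made for one value of λ might serve many others. To our knowledge, nothing was known between the exponents 1 and 3/2.

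In this paper we close the gap. Let n be the number of parameters, and let R and L bound the features and the loss. Put

$$\kappa=\frac{R^2}{\lambda_0\varepsilon},\qquad N=\sqrt{\min\{L/\varepsilon,\ \kappa\}} .$$

Up to constants, κ is the cost of one SGD run and N is the number of grid points per doubling of λ. We show that the worst-case cost of the path is

$$Q(n)=\min\Big\{N\kappa,\ \ N\kappa^{3/4}n^{1/4},\ \ N^2\sqrt{\kappa n}\Big\}. \tag{1}$$

More precisely, Ω(Q(n)) calls are necessary and O(Q(n ln(eκ))) calls are sufficient. Table 1 lists the three regimes.

**Table 1.** Oracle complexity for n ≥ 2, in the worst case over training sets of any size. The first row is exact up to constants. The others are exact up to a factor of at most O(√ln κ).

| regime | one value λ₀ | whole path | SGD on a grid |
|---|---|---|---|
| κ ≤ n | κ | Nκ | Nκ |
| n ≤ κ ≤ nN⁴ | κ | $N\kappa^{3/4}n^{1/4}$ | Nκ |
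| nN⁴ ≤ κ | $N^2\sqrt{\kappa n}$ | $N^2\sqrt{\kappa n}$ | Nκ |

Section 2 defines the problem, and Section 3 presents the solver. Section 4 discusses earlier work. Section 5 gives the lower bounds and treats model selection, and Section 6 concludes. All proofs are in the supplementary material after the references.

## 2 Formulation of the Problem

There are m examples and a finite label set 𝒴. The score of label y on example i is the affine function

$$s_i(y,w)=\Delta_i(y)+\langle w,\psi_i(y)\rangle,\qquad w\in\mathbb R^n,$$

where $0\le\Delta_i(y)\le L$ and $\|\psi_i(y)\|\le R$. The score of the correct label is identically zero. The SO-SVM objective is

$$P_\lambda(w)=\frac\lambda2\|w\|^2+F(w),\qquad F=\frac1m\sum_{i=1}^m f_i,\qquad f_i(w)=\max_{y\in\mathcal Y}s_i(y,w).$$

We denote its minimizer by $w_\lambda$ and write $G_\lambda(w)=P_\lambda(w)-P_\lambda(w_\lambda)$.

Given (i, w), the *classification oracle* returns a maximizing label with its loss and its feature vector. Ties are broken by a fixed rule, so the answer is a function of (i, w). An algorithm knows m, n, R, L, λ₀ and ε, and has no other access to the data. It may be randomized, revisit examples, and use unlimited memory and computation. Its cost is its expected number of calls.

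An algorithm computes an *ε-path* if, after its last call, it outputs a map ŵ such that

$$\mathbb E\,G_\lambda(\hat w(\lambda))\le\varepsilon\qquad\text{for every }\lambda\ge\lambda_0. \tag{2}$$

Since $G_\lambda(0)\le\min\{L,R^2/(2\lambda)\}$, we may assume N ≥ 1.

Measuring w in units of $\sqrt{\varepsilon/\lambda_0}$ and the objective in units of ε gives

$$\lambda_0=\varepsilon=1,\qquad R=\sqrt\kappa,\qquad N^2=\min\{L,\kappa\}.$$

We use these units in the algorithm and in the proofs. Strong convexity then gives $G_\lambda(w)\ge\frac12\|w-w_\lambda\|^2$ for all λ ≥ 1.

## 3 Proposed Algorithm Computing the Path

### 3.1 Generic Grid Solver

It suffices to treat λ ∈ [1, 2]. Doubling λ₀ halves κ and does not increase N, so it divides each term of (1) by at least √2. The costs of successive intervals thus form a geometric series. Once κ ≤ 2, the zero vector is precise enough.

**Lemma 1.** *For λ, λ′ ∈ [1, 2] and any w, we have $\|w_\lambda\|\le N$, $F(w_\lambda)\le L$, and*

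$$G_\lambda(w_{\lambda'})\le\tfrac12(\lambda-\lambda')^2N^2,\qquad G_\lambda(w)\le3G_{\lambda'}(w)+(\lambda-\lambda')^2N^2 .$$

Consider the grid $\lambda_j=1+j/(2N)$, j = 0, …, ⌊2N⌋. Suppose we find points $\hat w_j$ with

$$\mathbb E\,G_{\lambda_j}(\hat w_j)\le 1/4. \tag{3}$$

By Lemma 1, using $\hat w_j$ on $[\lambda_j,\lambda_j+1/(2N))\cap[1,2]$ satisfies (2).

SGD with weighted averaging has expected gap O(R²/(λT)) after T calls [16]. Running it at every grid point achieves (3) with O(Nκ) calls. Put ν = n ln(eκ). We use this generic solver when ν > κ, and assume ν ≤ κ in the rest of the section.

### 3.2 Sharing Oracle Calls

**Hierarchy of learners.** We build a forest of height H over the grid. Its nodes are the pairs (h, j) such that 0 ≤ h ≤ H and $2^h$ divides j. The parent of a node v = (h, j) with h < H is

$$v^+=\big(h+1,\ 2^{h+1}\lfloor j/2^{h+1}\rfloor\big).$$

Node v runs its own on-line learner for $\lambda_v=\lambda_j$.

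Fix an example, and let $s_v$ be the score function of the label that the oracle returns at the current point of v. For a root, let $s_{v^+}=0$ be the score of the correct label. Then $s_v$ is the sum of the differences $s_{v'}-s_{v'^+}$ over all nodes v′ from v up to its root. Each difference involves only two labels, and it is common to a whole subtree. In each iteration we compute the differences at one random height, and we choose the low, densely populated heights rarely.

**Learning from a pair of labels.** Rare sampling needs the differences to be small in some sense. Their gradients are not small, because arbitrarily close points can produce labels with very different features. However, both labels turn out to be nearly optimal, on average, at the solutions sought in the subtree. Hence the *value* of the difference φ is small at those solutions.

We therefore need a learner whose error is governed by |φ| at the solution. It predicts with the mean of a log-concave density, and it adds to each loss φ a convex penalty θ|φ|. Part (b) of the next lemma shows that this penalty cancels the usual variance term.

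**Lemma 2.** *Let w have a density proportional to $e^{-U}$, where U is $\sigma^{-2}$-strongly convex, and let x = 𝔼w. Let φ be affine with ‖∇φ‖ ≤ Γ. Then*

*(a) $-\ln\mathbb E\,e^{-\phi(w)}\ge\phi(x)-\sigma^2\Gamma^2/2$;*

*(b) if 48σΓ ≤ θ ≤ 1, then $-\ln\mathbb E\,e^{-\phi(w)-\theta|\phi(w)|}\ge\phi(x)$.*

### 3.3 PASOLE: Path Algorithm for Structured Output LEarning

Let H ≥ 0 be the least integer with $4^H\ge\min\{N^2,\sqrt{\kappa/\nu}\}$. Set

$$\gamma=2^{-16}4^{-H},\qquad \eta=\frac{\gamma^2}{\kappa},\qquad T=\Big\lceil\frac{100\sqrt{\nu\kappa}}{\gamma}\Big\rceil,\qquad A=\frac{T(T+1)}2,$$

$$p_h=\frac{3^h}{\sum_{k=0}^H3^k},\qquad \theta_h=\frac{144\gamma}{p_h}\qquad(0\le h\le H).$$

There is one exception: if $N^2>\sqrt{\kappa/\nu}$, we set $\theta_H=0$.

---

**Algorithm 1.** PASOLE for λ ∈ [1, 2]

**Initialization:** $U_v:=0$ for every node v.

**For** t = 1, …, T:

1. For every node v, add $t\frac{\lambda_v}2\|w\|^2$ to $U_v(w)$. Let $x_{v,t}$ be the mean of the density proportional to $e^{-\eta U_v}$.
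2. Draw an example i uniformly. Independently, draw a height h with probability $p_h$.
3. For every node v of height h or h + 1, call the oracle at $(i,x_{v,t})$. Let $s_v$ be the returned score function.
4. For every node v of height h, put $\phi=s_v-s_{v^+}$. Add $\frac t{p_h}(\phi+\theta_h|\phi|)$ to $U_{v'}$ for every v′ in the subtree of v, including v.

**Output:** $\hat w_j=\sum_{t=1}^T\frac tA\,x_{(0,j),t}$ for every j.

---

Step 1 integrates explicitly known log-concave functions and makes no oracle calls. By PASOLE we mean Algorithm 1 applied to successive doublings of λ₀, with the generic solver used where ν > κ.

**Theorem 1.** *For any training set, PASOLE computes an ε-path with an expected number of oracle calls*

$$O\Big(\min\big\{N\kappa,\ N\kappa^{3/4}\nu^{1/4},\ N^2\sqrt{\kappa\nu}\big\}\Big),\qquad \nu=n\ln(e\kappa).$$

The bound depends on neither m nor |𝒴|. The proof applies to any nonnegative convex R-Lipschitz losses with $f_i(0)\le L$, accessed through values and subgradients.

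## 4 Relation to Existing Methods

**Solvers for one value of λ [6,14,15,16].** The bound stated for FASOLE is O(LR²/(λε²)) updates. CPA needs O(mκ) calls, and κ is the leading term for SGD and BCFW. Lower bounds for a single problem are given in [1,22]. The faster methods in [22] require a proximal oracle, which is stronger than the classification oracle. In the last row of Table 1, once κ is well above nN⁴ ln κ, PASOLE's bound for the entire path is smaller than the O(κ) bound for one solution.

**Regularization paths [5,8,9,12,19].** The exact path of a two-class SVM [12] can have exponentially many pieces [8]. The closest earlier results are the following two. Giesen et al. [9] show that Θ(ε^{-1/2}) pieces are necessary and sufficient for a piecewise constant approximate path, and Lemma 1 is a version of their upper bound. Osokin et al. [19] compute approximate SO-SVM paths by warm-starting BCFW. Neither determines the total number of oracle calls needed. Dong et al. [5] learn a whole path by stochastic gradients, under smoothness assumptions that the SO-SVM does not satisfy.

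**Multilevel sampling and on-line learning [2,10,11,13,20,21].** Sampling differences over nested parameter grids is the multilevel Monte Carlo method of Heinrich [13] and Giles [10]. Choosing one level at random follows [21]. Predicting with the mean of a continuous exponential-weights density is standard [11], and log-concave centroids are used for robust search in [20]. The absolute-value penalty is modelled on the multiplicative weights bound for signed losses [2]. Our analysis combines these ideas by using the regret of the coarse learners to bound the differences seen by the fine ones. This takes the place of smoothness in λ.

**Lower bound techniques [1,3,7].** We use the biased coins of [1], and an oracle that reveals few hidden signs per call, as in [3,7]. Our construction places many independent coin problems along one path, all in the same coordinates.

## 5 Lower Bounds and Model Selection

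**Arbitrary algorithms.** The next theorem covers warm starts, cached labels and every working set selection strategy.

**Theorem 2.** *Let n ≥ 2 and N ≥ 1000. Every algorithm that computes ε-paths makes Ω(Q(n)) expected calls on some instance with O(κ ln κ) examples and at most N labels. Solving for λ₀ alone requires $\Omega(\min\{\kappa,N^2\sqrt{\kappa n}\})$ calls. Both claims also hold if (2) is replaced by $\Pr[G_\lambda(\hat w(\lambda))\le\varepsilon]\ge2/3$ for each λ.*

Theorems 1 and 2, together with the SGD bound, establish Table 1.

**Batch methods.** One iteration of a batch method evaluates F and one subgradient. This is the oracle for m = 1.

**Theorem 3.** *Let m = 1, n ≥ 2 and N ≥ 1000. Computing an ε-path requires Ω(N min{n, κ}) expected calls in the worst case.*

For n ≥ κ this matches Theorem 1. So the dimension-free cost of the path is Θ(ε^{-3/2}) even with exact subgradients of F.

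**Model selection.** One might hope that finding only the best λ is cheaper than finding the path. Let V be an R-Lipschitz function known to the algorithm, such as the structured hinge loss on a validation set. The task is to output $\hat\lambda\ge\lambda_0$ such that, with probability at least 0.9,

$$V(w_{\hat\lambda})\le\inf_{\lambda\ge\lambda_0}V(w_\lambda)+\delta .$$

Grid search does this with about δ⁻³ calls.

**Theorem 4.** *Fix n ≥ 2, R, L and λ₀. As δ → 0, model selection requires $\Omega(\delta^{-5/2})$ calls in the worst case, and $O(\delta^{-5/2}\ln^{5/4}(1/\delta))$ calls suffice.*

## 6 Conclusions

We have determined the oracle complexity of the SO-SVM regularization path up to at most the square root of a logarithm. When n ≥ κ, restarting SGD at each grid point is optimal. When n ≤ κ/N⁴, the path costs essentially as much as one solution. In between, it costs about $N(n/\kappa)^{1/4}$ solutions.

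These bounds are worst-case over m, and small training sets can be cheaper. The guarantee of PASOLE holds in expectation and comes without the duality certificate that FASOLE provides. Its arithmetic overhead is large, and we make no claim about wall clock time.

## Supplementary Material

### A. Proof of Lemma 1

Optimality gives $-\lambda w_\lambda\in\partial F(w_\lambda)$. Hence $\lambda\|w_\lambda\|\le R$ and $F(w_\lambda)+\lambda\|w_\lambda\|^2\le F(0)\le L$. Since F ≥ 0, the first two claims follow.

The vector $(\lambda-\lambda')w_{\lambda'}$ is a subgradient of the 1-strongly convex function $P_\lambda$ at $w_{\lambda'}$. The gap at that point is at most half its squared norm, which is the third claim.

Finally,

$$G_\lambda(w)=G_{\lambda'}(w)+\tfrac{\lambda-\lambda'}2\big(\|w\|^2-\|w_{\lambda'}\|^2\big)+G_\lambda(w_{\lambda'}).$$

Put $e=\|w-w_{\lambda'}\|$. The middle term is at most $\frac12e^2+|\lambda-\lambda'|Ne\le e^2+\frac12(\lambda-\lambda')^2N^2$, and $e^2\le2G_{\lambda'}(w)$. ∎

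### B. Proof of Lemma 2

We use two published facts.

- Under a density as in the lemma, a nonconstant affine function φ has a log-concave law with variance at most σ²‖∇φ‖² [4].
- A log-concave real random variable Y with mean 0 and standard deviation ς has density at most 1/ς, and $\Pr[|Y|>t\varsigma]\le e^{1-t}$ [17, Section 5].

**(a)** Let $K(t)=\ln\mathbb E e^{-t\phi}$. Then K(0) = 0 and K′(0) = −φ(x). Moreover, K″(t) is the variance of φ under the density proportional to $e^{-U-t\phi}$, so K″ ≤ σ²Γ². Taylor's formula gives the claim.

**(b)** The case of constant φ is trivial. Otherwise let Y = φ(w) − φ(x). Its standard deviation satisfies ς ≤ σΓ ≤ θ/48. The density bound gives Pr[|φ(w)| ≤ t] ≤ 2t/ς, and hence 𝔼|φ(w)| ≥ ς/4. The tail bound gives $\mathbb E|Y|^k\le e\,k!\,\varsigma^k$.

Let Z = φ + θ|φ| and X = Z(w) − Z(x). Then |X| ≤ 2|Y|, so

$$\ln\mathbb Ee^{-X}\le-\mathbb EX+\sum_{k\ge2}\frac{\mathbb E|X|^k}{k!}\le-\mathbb EX+\frac{4e\varsigma^2}{1-2\varsigma}\le-\mathbb EX+12\varsigma^2 .$$

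Therefore

$$-\ln\mathbb Ee^{-Z(w)}\ge\mathbb EZ(w)-12\varsigma^2\ge\phi(x)+\theta\varsigma/4-12\varsigma^2\ge\phi(x).\qquad∎$$

### C. Proof of Theorem 1

By Section 3.1, it remains to bound the cost of Algorithm 1 and to prove (3), assuming κ > 2 and ν ≤ κ. We have $\frac23\,3^{h-H}\le p_h\le3^{h-H}$, and so

$$\sum_{h=0}^H\theta_h4^h\le216\,\gamma4^H\sum_{k\ge0}(3/4)^k=864\cdot2^{-16}<\frac1{70}. \tag{4}$$

**Number of calls.** There are at most $1+2N2^{-h}$ nodes of height h. The expected number of calls per iteration is thus at most

$$\sum_h2p_h(1+2N2^{-h})\le2+12N2^{-H}.$$

Since $2^H\le2\min\{N,(\kappa/\nu)^{1/4}\}$ and $T=O(4^H\sqrt{\nu\kappa})$, the total is

$$O\big(N2^H\sqrt{\nu\kappa}\big)=O\big(\min\{N^2\sqrt{\kappa\nu},\ N\kappa^{3/4}\nu^{1/4}\}\big).$$

**Regret of one learner.** Fix a node v and a point u, and write $x_t=x_{v,t}$. Let $h_t$ be the height drawn in iteration t. Step 4 adds to $U_v$ the function $t(\ell_t+\theta_{h_t}|\ell_t|)$. Here $\ell_t=\phi/p_{h_t}$ for the difference φ at the ancestor of v of height $h_t$, where v counts as its own ancestor. If v lies above height $h_t$, then $\ell_t=0$.

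Let $W_t$ and $W_t'$ be the values of $\int e^{-\eta U_v}$ after Steps 1 and 4 of iteration t. All added functions are convex. So after Step 1 the function $\eta U_v$ is $\sigma^{-2}$-strongly convex with σ² = 2/(ηt²).

We apply Lemma 2 to the affine function $\eta t\ell_t$. Its gradient has norm at most $\Gamma=2R\eta t/p_{h_t}$, and $\sigma\Gamma=2\sqrt2\,\gamma/p_{h_t}$.

- If $\theta_{h_t}>0$, then $48\sigma\Gamma\le\theta_{h_t}\le1$, and part (b) applies.
- Otherwise $h_t=H$ and $\theta_H=0$. The gradient then has norm at most $\frac32R\eta t$, and part (a) loses at most 3ηκ.

In both cases,

$$\ln(W_t/W_t')\ge\eta t\,\ell_t(x_t)-3\eta\kappa\,\mathbf 1[\theta_H=0].$$

For t ≥ 2, the ratio $W'_{t-1}/W_t$ is the expectation of $\exp(\eta t\lambda_v\|w\|^2/2)$ under the density whose mean is $x_t$. Jensen's inequality gives $\ln(W'_{t-1}/W_t)\ge\eta t\frac{\lambda_v}2\|x_t\|^2$. Summing over t and using $x_1=0$, we obtain

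$$\sum_t\frac tA\Big(\frac{\lambda_v}2\|x_t\|^2+\ell_t(x_t)\Big)\le\frac{\ln(W_1/W_T')}{\eta A}+\frac{6\kappa}T\,\mathbf 1[\theta_H=0]. \tag{5}$$

If $\theta_H=0$, then $4^H\ge\sqrt{\kappa/\nu}$ and $T\ge100\cdot2^{16}\kappa$. So the last term is always below $10^{-6}$.

Let U be the final function $U_v$. Let g be a standard Gaussian vector and put α = 1/(10R). Jensen's inequality for the law of u + αg gives

$$\ln W_T'\ge-\eta\,\mathbb E_gU(u+\alpha g)+\tfrac n2\ln(2\pi e\alpha^2).$$

Also $W_1\le(2\pi/\eta)^{n/2}$. Hence

$$\frac{\ln(W_1/W'_T)}{\eta A}\le\frac{\mathbb E_gU(u+\alpha g)}A+\frac n{2\eta A}\ln\frac1{\eta\alpha^2}. \tag{6}$$

Since $1/\gamma\le2^{18}\sqrt\kappa$, the last logarithm is at most $\ln(100\cdot2^{36}\kappa^3)\le30\ln(e\kappa)$. The last term of (6) is therefore at most 30νκ/(γT)² ≤ 0.003. For the other term,

$$\frac{\mathbb E_gU(u+\alpha g)}A\le\frac{\lambda_v}2\|u\|^2+n\alpha^2+\sum_t\frac tA\Big(\ell_t(u)+\theta_{h_t}|\ell_t(u)|+\frac{2R\alpha\,\theta_{h_t}}{p_{h_t}}\Big).$$

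Here nα² ≤ 0.01. By (4), the last summand in the bracket has expectation $0.2\sum_h\theta_h<0.003$. Combining these estimates with (5) and (6) gives

$$\mathbb E\sum_t\frac tA\Big(\frac{\lambda_v}2\|x_t\|^2+\ell_t(x_t)\Big)\le\frac{\lambda_v}2\|u\|^2+\mathbb E\sum_t\frac tA\big(\ell_t(u)+\theta_{h_t}|\ell_t(u)|\big)+0.02. \tag{7}$$

**Coupling the learners.** Fix a leaf $v_0=(0,j)$ with ancestors $v_1,\dots,v_H$, and take $u=w_{\lambda_j}$.

Let $s_{i,h,t}$ be the score function that the oracle would return at $(i,x_{v_h,t})$, whether or not this call is made. Put $s_{i,H+1,t}=0$. All these functions are determined before the random draws of iteration t, and all are minorants of $f_i$. Define

$$D_h=\mathbb E\sum_t\frac tA\,\frac1m\sum_i\big(f_i(u)-s_{i,h,t}(u)\big),\qquad E_h=\mathbb E\sum_t\frac tA\,G_{\lambda_{v_h}}(x_{v_h,t}),$$

$$S=\sum_{h=0}^H\theta_h(D_h+D_{h+1}).$$

These quantities are finite and nonnegative.

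Consider (7) for $v=v_k$. Conditionally on the past, the expectation of $\ell_t$ telescopes:

$$\sum_{h=k}^H\frac1m\sum_i(s_{i,h,t}-s_{i,h+1,t})=\frac1m\sum_is_{i,k,t}.$$

At $x_{v_k,t}$ this function equals $F(x_{v_k,t})$. Next,

$$|s_{i,h,t}(u)-s_{i,h+1,t}(u)|\le\big(f_i(u)-s_{i,h,t}(u)\big)+\big(f_i(u)-s_{i,h+1,t}(u)\big),$$

so the penalties in (7) contribute at most S. Subtracting the optimal value for $\lambda_{v_k}$ from both sides of (7), we get

$$E_k+D_k\le G_{\lambda_{v_k}}(u)+S+0.02\qquad(0\le k\le H). \tag{8}$$

We have $|\lambda_{v_k}-\lambda_j|\le2^k/(2N)$. Lemma 1 and (8) then give $D_k\le4^k/8+S+0.02$ for k ≤ H.

The term $D_{H+1}=F(u)$ matters only if $\theta_H>0$. In that case $N^2\le\sqrt{\kappa/\nu}<\kappa$, so N² = L and $D_{H+1}\le N^2\le4^H$.

Thus $D_h+D_{h+1}\le4^h(\frac98+2S+0.04)$ whenever $\theta_h>0$. By (4), $S\le\frac1{70}(\frac98+2S+0.04)$, which gives S < 0.02.

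For k = 0 we have $G_{\lambda_j}(u)=0$, so (8) yields $E_0\le0.04$. By convexity, $\mathbb E\,G_{\lambda_j}(\hat w_j)\le E_0$. This proves (3). ∎

### D. Proof of Theorem 2

**Parameters.** Recall that $1000\le N\le\sqrt\kappa$ and L ≥ N². The construction works for any integer d with 1 ≤ d ≤ min{n − 1, κ/400²}. Here we take the largest one, so d = Θ(min{n, κ}). Write w = (r, z) with r ∈ ℝ and z ∈ ℝᵈ, and leave any other coordinates unused. Set

$$\rho=\frac{\sqrt\kappa}2,\qquad \zeta=\frac{100}{\sqrt d},\qquad a=2\rho\zeta,\qquad \tau=\frac{3a}N,$$

$$q=\min\Big\{1,\frac{N^2}{18a}\Big\},\qquad \beta=\frac{\zeta d}{\rho q}=\frac{200}q\sqrt{\frac d\kappa},\qquad J=1+\Big\lfloor\frac N{24\sqrt a}\Big\rfloor .$$

Then qτ ≤ N/6 and τ ≤ 0.3√κ. If q < 1, then J = 1 and β = 360000/N². In all cases β ≤ 1/2.

For j = 1, …, J define

$$r_j=\frac{N-q\tau}2-2\sqrt a\,(j-1)\in\Big[\frac N3,\frac N2\Big],\qquad \Lambda_j=\frac{N-q\tau}{r_j}-1\in[1,2],$$

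$$g_j(r)=\tfrac12(r-N)^2-\tfrac12(r-r_j)^2=(N-r_j)\Big(\frac{N+r_j}2-r\Big).$$

Note that Λ₁ = 1.

**Instance.** Let m be the least multiple of d that is at least κ ln κ. Split the examples into d equal groups, and let c(i) be the group of example i.

Draw independent uniform signs $\omega_{jc}$ for j ≤ J and c ≤ d. Given ω, draw independently bits $\chi_i\in\{0,1\}$ with mean q and signs $\xi_{ij}$ with mean $\beta\omega_{j,c(i)}$. The labels are 0, …, J. Label 0 is the correct one, and for j ≥ 1,

$$s_i(j,w)=g_j(r)+\chi_i\big(\tau r-\rho\,\xi_{ij}z_{c(i)}\big).$$

The losses $g_j(0)$ lie in [0, L]. The squared feature norms are at most (4/9 + 1/4)κ < R². So the instance is admissible.

Put $\hat q=\frac1m\sum_i\chi_i$ and $\mu_{jc}=\frac\rho m\sum_{c(i)=c}\chi_i\xi_{ij}$. Given ω, the mean of $\mu_{jc}$ is $\zeta\omega_{jc}$. Let ℰ be the event

$$|\hat q-q|\le q/2\qquad\text{and}\qquad|\mu_{jc}-\zeta\omega_{jc}|\le\zeta/2\ \text{ for all }j,c.$$

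By Hoeffding's inequality, ℰ fails with probability at most $2e^{-mq^2/2}+2Jd\,e^{-5000m/\kappa}$. This is below 0.01, because β ≤ 1/2 implies $q\ge400/\sqrt\kappa$, and Jd ≤ κ².

**The path encodes ω.** We claim that on ℰ,

$$w_{\Lambda_j}=(r^*,z^*),\qquad r^*=r_j+\frac{(q-\hat q)\tau}{\Lambda_j},\qquad z^*_c=\frac{\mu_{jc}}{\Lambda_j}.$$

This point minimizes $\frac{\Lambda_j}2\|w\|^2+\frac1m\sum_is_i(j,w)$, which is a minorant of $P_{\Lambda_j}$. It is therefore enough to check that label j is a maximizer at this point for every example.

If q = 1, then $r^*=r_j$. If q < 1, then j = 1, r₁ ≥ 5N/12 and $|r^*-r_1|\le N/12$. In both cases $r^*\in[N/3,7N/12]$. Hence $g_j(r^*)\ge0$ and $\tau r^*\ge a\ge\rho|z_c^*|$, so label j is at least as good as label 0.

If there is another label k ≥ 1, then q = 1, and

$$g_j(r_j)-g_k(r_j)=\tfrac12(r_j-r_k)^2\ge2a\ge2\rho|z_c^*|.$$

This proves the claim. In particular, $\omega_{jc}z_c^*\ge\zeta/4$.

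Estimate $\omega_{jc}$ by the sign of the coordinate $z_c$ of $\hat w(\Lambda_j)$. On ℰ, each wrong sign contributes at least ζ²/16 = 625/d to $\|\hat w(\Lambda_j)-w_{\Lambda_j}\|^2$, and this squared distance is at most $2G_{\Lambda_j}(\hat w(\Lambda_j))$. Under either success criterion, the expected fraction of wrong signs is thus at most

$$\tfrac2{625}+\tfrac13+0.01<0.35. \tag{9}$$

**One call reveals few signs.** The oracle answers (i, w) as follows. It reads $\chi_i$, and if $\chi_i=0$ it needs no signs. Otherwise it reads the signs $\xi_{ij}$ in order of decreasing $g_j(r)$, with ties ordered by index. It stops at the first j with $\xi_{ij}z_{c(i)}\le0$, or when no label is left. No later label can have a larger score, so it returns the best of label 0 and the labels read. We reveal everything it reads to the algorithm.

Given ω and the past, each new sign stops the scan with probability at least 1/4. A call thus reveals at most 4 new signs in expectation. If q < 1, each example has one sign. That sign can be new only at the first visit, where it is read with probability q. So if the algorithm makes at most C expected calls on every instance, the expected number of revealed signs is at most 4qC.

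**Information bound.** Let $B_{jc}$ be the number of revealed signs $\xi_{ij}$ with c(i) = c. Let ω and ω′ differ only in the entry (j, c). By the chain rule, the Kullback-Leibler divergence between the laws of the transcript under ω and ω′ is

$$\beta\ln\frac{1+\beta}{1-\beta}\cdot\mathbb E_\omega B_{jc}\le3\beta^2\,\mathbb E_\omega B_{jc}. \tag{10}$$

The error probability in estimating $\omega_{jc}$, averaged over ω and ω′, is at least (1 − TV)/2, where TV is the total variation distance between these laws. By (9), the average of TV over ω, j and c is at least 0.3. The inequalities of Jensen and Pinsker now give

$$0.09\le\frac32\beta^2\,\frac{4qC}{Jd},\qquad\text{so}\qquad C=\Omega\Big(\frac{Jd}{q\beta^2}\Big)=\Omega(Jq\kappa).$$

We have $Jq\ge\min\{N/(24\sqrt a),\,N^2/(18a)\}$ and $a=100\sqrt{\kappa/d}$. Hence

$$C=\Omega\big(\min\{N\kappa^{3/4}d^{1/4},\ N^2\sqrt{\kappa d}\}\big)=\Omega(Q(n)).$$

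For the single value λ₀ = Λ₁, the same proof with J replaced by 1 gives $C=\Omega(q\kappa)=\Omega(\min\{\kappa,N^2\sqrt{\kappa n}\})$. ∎

### E. Proof of Theorem 3

Keep d, ζ and the formula for $g_j$ from Section D, but now set

$$J=1+\lfloor N/1200\rfloor,\qquad r_j=N/2-200(j-1),\qquad \Lambda_j=N/r_j-1\in[1,2].$$

Draw uniform signs $\omega_{jc}$. Besides the correct label, the single example has labels (j, c) with scores

$$g_j(r)-100\sqrt d\;\omega_{jc}z_c .$$

The instance is admissible because $100\sqrt d\le\sqrt\kappa/4$.

Let $\omega_j=(\omega_{jc})_c$. The point $(r_j,\zeta\omega_j/\Lambda_j)$ minimizes $\frac{\Lambda_j}2\|w\|^2$ plus the average score of the labels (j, 1), …, (j, d). These d labels tie at that point, and the term in z of every score has absolute value at most 10⁴. Also $g_j(r_j)\ge N^2/8$, and $g_j(r_j)-g_k(r_j)\ge2\cdot10^4$ for k ≠ j. So the d labels are maximizers, the point is $w_{\Lambda_j}$, and (9) holds again.

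The oracle reads the signs $\omega_{jc}$ in order of decreasing $g_j(r)+100\sqrt d\,|z_c|$ and stops at the first one with $\omega_{jc}z_c\le0$. No later label can be better. A call reveals at most 2 new signs in expectation, and the unread signs stay uniform. Hence $\frac12\big(1-\frac{2C}{Jd}\big)\le0.35$, which gives C ≥ 0.15 Jd = Ω(N min{n, κ}). ∎

### F. Proof of Theorem 4

In both parts ε = Θ(δ²), so κ = Θ(δ⁻²) and N = Θ(δ⁻¹).

**Upper bound.** The output of PASOLE is constant on each of O(N ln κ) fixed intervals of λ. In normalized units, $\mathbb E\|\hat w(\lambda)-w_\lambda\|^2\le2$. It follows that any two exact solutions within one interval are at distance at most 2√2. It also follows that one run lands within distance 3 of a given $w_\lambda$ with probability at least 7/9.

Make O(ln κ) independent runs. On each interval, keep an output that is within distance 6 of more than half of the outputs, as in [18]. Fix one λ in each interval. By Hoeffding's inequality and a union bound, with probability at least 0.9 a majority of the outputs on every interval is within distance 3 of the corresponding $w_\lambda$. Each kept point is then within distance 12 of all exact solutions in its interval.

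Return any λ from the interval whose kept point minimizes V. In the original units the error is at most $24R\sqrt{\varepsilon/\lambda_0}$. Choose ε so that this equals δ. By Theorem 1, the cost is $O(\delta^{-5/2}\ln^{5/4}(1/\delta))$.

**Lower bound.** Choose ε with $R\sqrt{\varepsilon/\lambda_0}=\delta$, and use the construction of Section D with d = 1 and m sufficiently large. For small δ we have q = 1 and $J=\Theta(\delta^{-1/2})$.

In the original units let V(w) = max{0, L − Rz}, the hinge loss of one example with two labels. Where V is positive, increasing z by one normalized unit decreases V by δ. From now on z is normalized.

Under hypothesis 0, all entries of ω equal −1. Under hypothesis j, entry j equals +1 and the others equal −1.

Under hypothesis j and on ℰ, the solution $w_{\Lambda_j}$ has z ≥ 25. For δ < L/25, a successful selection therefore has z ≥ 24 at $w_{\hat\lambda}$.

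Under hypothesis 0, let $\bar F=\mathbb EF$. For z > 0, each variable $-\xi_{ij}z$ stochastically dominates $\xi_{ij}z$. These variables are independent over j, so $\bar F(r,z)\ge\bar F(r,-z)$. The unique minimizer of $\frac\lambda2\|w\|^2+\bar F$ thus has z ≤ 0 for every λ.

There are finitely many types of examples. So as m → ∞, F converges to $\bar F$ almost surely, uniformly on the ball ‖w‖ ≤ R. This ball contains all the minimizers for λ ≥ 1. By strong convexity, for large m, with probability at least 0.99 every $w_\lambda$ with λ ≥ 1 has z ≤ 1.

Now run the selection algorithm, and then run SGD at $\hat\lambda$ for O(κ) calls to reach expected gap at most 1. The result is within distance 11 of $w_{\hat\lambda}$ with probability at least 0.98. Its coordinate z exceeds 12 with probability at least 0.87 under each hypothesis j, and with probability at most 0.03 under hypothesis 0.

By (10) and Pinsker's inequality, $\mathbb E_0B_{j1}=\Omega(\beta^{-2})=\Omega(\kappa)$ for every j. If the selection algorithm has cost C, summing over j gives 4(C + O(κ)) = Ω(Jκ). Since J → ∞ as δ → 0, we conclude that $C=\Omega(J\kappa)=\Omega(\delta^{-5/2})$. ∎
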